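# Convergence of Preconditioned Iteratively Regularized Methods for Time-Resolved Optical Tomography in Simple Media

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory for the preconditioned iteratively regularized Gauss-Newton methods of Smirnova, Renaut and Khan assumes a source condition. We prove convergence without it for time-resolved diffuse optical tomography in dimension $n\ge2$, with unknown diffusion $D$ and absorption $\mu$. The methods are applied to the logarithm of the Laplace transformed boundary data. We assume a strictly convex domain, point sources and detectors on the whole boundary, and coefficients of high but finite Sobolev regularity that are known constants near the boundary. The metric $|dz|^2/D$ must be simple. For relative noise $\delta_1$ and additive noise $\delta_2$ the error is $O(\delta_1^\theta+|\log\delta_2|^{-r})$ with $\theta\ge1/2$ and $r>0$, and a logarithmic term is unavoidable. If the Laplace parameters are large enough, the initial absorption need not be close to the true one. The initial diffusion must be accurate, but under an a priori bound on one more derivative it is supplied by a convex problem.

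**Keywords:** Gauss-Newton method, preconditioning, optical tomography, tangential cone condition.

**AMS Subject Classification:** 47J06, 65J15, 65N21, 35R30.

## 1 Introduction

Let $F_\delta$ be a noisy nonlinear operator between real Hilbert spaces $\mathbf H$ and $\mathbf H_1$, and suppose that an unknown $\hat{\mathbf q}$ is to be recovered by making $\|F_\delta(\mathbf q)\|$ small. Extending [BA92] and [SRK07], Smirnova and Renaut [SR08] studied the iterations

$$\mathbf q^{(k+1)}=\mathbf q^{(k)}+\alpha^{(k)}\Big[\bar{\mathbf q}-\mathbf q^{(k)}-T\Phi_{\tau^{(k)}}(A_\delta(\mathbf q^{(k')}))\big\{F_\delta(\mathbf q^{(k)})-F_\delta'(\mathbf q^{(k')})(\mathbf q^{(k)}-\bar{\mathbf q})\big\}\Big].\tag{1.1}$$

Here $T$ is a bounded self-adjoint preconditioner, $A_\delta:=F_\delta'T$, $\Phi_\tau$ is a regularized inverse, and $\alpha^{(k)}$ is a step size. The index $k'\ge0$ satisfies $k-\mathcal M<k'\le k$, so that a Jacobian may serve for $\mathcal M$ steps. Their analysis rests on the source condition

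$$\hat{\mathbf q}-\bar{\mathbf q}=T^2F'^*(\hat{\mathbf q})\mathbf v,\qquad \|T\|^2\|\mathbf v\|\ \text{small},\tag{1.2}$$

where $F$ is the noise free operator.

The motivating application was diffuse optical tomography. However, (1.2) is a hypothesis on the unknown solution and is not derived from that model. The usual alternative, the tangential cone condition [HNS95]

$$\|F(\tilde{\mathbf q})-F(\mathbf q)-F'(\mathbf q)(\tilde{\mathbf q}-\mathbf q)\|\le c_{tc}\|F(\tilde{\mathbf q})-F(\mathbf q)\|,\qquad c_{tc}<1,\tag{1.3}$$

is also hard to verify. Kaltenbacher [KA22] describes the convergence of iterative methods for coefficient identification from boundary data as a long-standing open problem. She proves local convergence of modified Newton methods, in which the coefficients depend on additional variables and a penalty removes this dependence. Her examples include joint identification of diffusion and absorption. For impedance tomography, (1.3) is known in finite dimensional spaces [LR08], [HQS12], and for special pairs of conductivities [KI21]. The algorithms of [BK12], [SKS08] avoid least squares and converge globally if a so-called tail function is well approximated.

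In this paper the unmodified iteration (1.1) is shown to converge for the following problem. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded smooth convex domain with positive principal curvatures, and let $\Omega_0\Subset\Omega$ be a smooth subdomain. The unknown $\mathbf q=(D,\mu)$ equals a known constant $(1,\mu_0)$ outside $\Omega_0$. A light pulse at $y\in\partial\Omega$ produces a photon density $U(t,x,y)$ with

$$\partial_tU=\nabla\cdot(D\nabla U)-\mu U\ \text{ in }\Omega,\qquad \partial_{\mathbf n}U+\beta U=0\ \text{ on }\partial\Omega,$$

where $\beta>0$ is a constant [A99]. The Laplace transform $G_{\mathbf q}(x,y;\lambda)=\int_0^\infty e^{-\lambda^2t}U\,dt$ is the Robin Green function of $-\nabla\cdot D\nabla+\mu+\lambda^2$.

Fix $0<r_0<\operatorname{dist}(\Omega_0,\partial\Omega)$ and $\lambda_0\ge1$, and put

$$\Gamma:=\{(x,y)\in\partial\Omega\times\partial\Omega:|x-y|\ge r_0\},\qquad \lambda_j:=2^j\lambda_0 .$$

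The data are measurable functions $g_j$ with

$$|g_j-G_{\hat{\mathbf q}}(\cdot,\cdot;\lambda_j)|\le\delta_1G_{\hat{\mathbf q}}(\cdot,\cdot;\lambda_j)+\delta_2\quad\text{on }\Gamma,\qquad j=0,1,\dots\tag{1.4}$$

This holds, for example, if $U$ is measured with relative error $\delta_1$ plus an error of size $\delta_2$ in $L^1(dt)$. Let $J\le\infty$ be the largest index such that $g_j\ge\sqrt{\delta_2}$ on $\Gamma$ for all $j\le J$. We take $\mathbf H_1=\ell^2(L^2(\Gamma))$ and

$$F_\delta(\mathbf q)_j:=\lambda_08^{-j}\log\frac{G_{\mathbf q}(\cdot,\cdot;\lambda_j)}{g_j}\quad(j\le J),\qquad F_\delta(\mathbf q)_j:=0\quad(j>J).\tag{1.5}$$

The preconditioner is of Sobolev type and weights $D$ and $\mu$ differently.

The main result, Theorem 2, gives convergence of (1.1), with rates, when the coefficients have sufficiently many Sobolev derivatives and the metric $|dz|^2/\hat D$ is simple. For large $\lambda_0$ only the initial diffusion needs to be accurate, and Theorem 3 obtains it from a convex problem under an additional a priori bound. We know of no earlier convergence proof for (1.1) in this setting. The problem is exponentially ill-posed under additive noise (Example 3). The key to the proof is that the Jacobian of the *logarithmic* data, suitably scaled, approaches a geodesic ray transform at a polynomial rate in $\lambda$, while the second derivative grows only polynomially.

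Several ingredients come from earlier work. Laplace transformed and logarithmic data are used in practice [SA99], [SC08]. The leading asymptotics of $\log G_{\mathbf q}$ go back to Varadhan [V67], and parabolic inverse problems have been reduced to boundary distances and ray transforms in [R15], [F22]. The use of interpolation to absorb a loss of derivatives follows [SU09], and Hölder stability was linked to convergence of iterations in [HQS12].

Section 2 contains an abstract convergence theorem, and Section 3 verifies its hypotheses for optical tomography. Section 4 discusses the resulting schemes, their initialization and their limits.

## 2 Convergence Analysis

We replace (1.2) by a condition on the modulus

$$\omega(\sigma):=\sup_{\mathbf w\ne0}\frac{\|T\mathbf w\|}{\|\mathbf w\|+\sigma^{-1}\|A_\delta(\hat{\mathbf q})\mathbf w\|},\qquad\sigma>0.\tag{2.1}$$

It is nondecreasing, is bounded by $\|T\|$, and satisfies $\omega(d\sigma)\le d\,\omega(\sigma)$ for $d\ge1$. The induction below is modeled on [SR08].

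**Theorem 1.** *Assume that*

1. *$F_\delta$ is Fréchet differentiable in the ball $\|\mathbf q-\hat{\mathbf q}\|\le\eta$, and $F'_\delta$ has Lipschitz constant $M$ there. Moreover, $\|A_\delta(\hat{\mathbf q})\|\le N$ and $\|F_\delta(\hat{\mathbf q})\|\le\delta$.*
2. *$\mathbf q^{(0)}=\bar{\mathbf q}$, and $\hat{\mathbf q}-\bar{\mathbf q}=T\hat{\mathbf w}$ with $\|\hat{\mathbf w}\|\le R$, $R>0$.*
3. *The numbers $\sigma^{(k)}:=\sqrt{\tau^{(k)}}>0$ tend to zero, and*
$$1\le\sigma^{(k)}/\sigma^{(k+1)}\le d,\qquad0<\alpha\le\alpha^{(k)}\le1,\qquad d(1-\alpha)<1.$$
4. *$\Phi_\tau(A)=\varphi_\tau(A^*A)A^*$ with a real bounded Borel function $\varphi_\tau$. For some $C_\Phi\ge1$, all bounded $A$ and all $\tau=\tau^{(k)}$,*
$$\|\Phi_\tau(A)A-I\|\le C_\Phi,\quad\|(\Phi_\tau(A)A-I)A^*\|\le C_\Phi\sqrt\tau,\quad\|\Phi_\tau(A)\|\le C_\Phi/\sqrt\tau.\tag{2.2}$$
5. *For some $\sigma_*\ge\delta/R$, the stopping index $\mathcal K$ is the first $k$ with $\sigma^{(k)}<\sigma_*$. If $\sigma_*=0$, then $\mathcal K=\infty$.*
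6. *With $l:=\max\Big\{\frac{16C_\Phi\alpha d}{1-d(1-\alpha)},\,1+\frac N{\sigma^{(0)}}\Big\}$, one has $\eta\ge lR\|T\|$ and*
$$2l^2d^{\mathcal M}MR\,\omega(\sigma)^2\le\sigma\quad\text{for all positive }\sigma\ge\sigma_*.\tag{2.3}$$

*Then the iterates (1.1) are well defined, and*

$$\|\mathbf q^{(k)}-\hat{\mathbf q}\|\le lR\,\omega(\sigma^{(k)}),\qquad k\le\mathcal K.\tag{2.4}$$

**Proof.** Put $\mathbf e^{(k)}=\mathbf q^{(k)}-\hat{\mathbf q}$. For $k=0$, (2.4) follows from (2.1) with $\mathbf w=\hat{\mathbf w}$. Suppose it holds up to some $k<\mathcal K$, so that these iterates lie in the ball of condition 1. Write $\sigma=\sigma^{(k)}$, $\omega=\omega(\sigma)$, $A=A_\delta(\mathbf q^{(k')})$ and $\Phi=\Phi_{\tau^{(k)}}(A)$. Then $\|\mathbf e^{(k')}\|\le ld^{\mathcal M}R\omega$, and

$$\mathbf e^{(k+1)}=(1-\alpha^{(k)})\mathbf e^{(k)}+\alpha^{(k)}T\mathbf z,$$

where

$$\mathbf z=(\Phi A-I)\hat{\mathbf w}-\Phi\mathbf r,\qquad\mathbf r=F_\delta(\mathbf q^{(k)})-F'_\delta(\mathbf q^{(k')})\mathbf e^{(k)}.$$

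1. By the Lipschitz condition and (2.3),
$$\|\mathbf r\|\le\delta+M\big(\tfrac12\|\mathbf e^{(k)}\|+\|\mathbf e^{(k')}\|\big)\|\mathbf e^{(k)}\|\le2R\sigma.$$

2. Since $\Phi A$ is self-adjoint, $\|A(\Phi A-I)\|\le C_\Phi\sigma$. The polar decomposition of $A$ gives $\|A\Phi\|\le\|\Phi A\|\le2C_\Phi$. Hence $\|\mathbf z\|\le3C_\Phi R$ and $\|A\mathbf z\|\le5C_\Phi R\sigma$.

3. We have $\|A_\delta(\hat{\mathbf q})\mathbf z\|\le\|A\mathbf z\|+M\|\mathbf e^{(k')}\|\|T\mathbf z\|$. Thus (2.1) and (2.3) yield
$$\|T\mathbf z\|\le8C_\Phi R\omega+ld^{\mathcal M}MR\,\omega^2\sigma^{-1}\|T\mathbf z\|\le8C_\Phi R\omega+\tfrac12\|T\mathbf z\|.$$

So $\|T\mathbf z\|\le16C_\Phi R\omega$. Because $l\ge16C_\Phi$,

$$\|\mathbf e^{(k+1)}\|\le\big((1-\alpha)l+16C_\Phi\alpha\big)\,dR\,\omega(\sigma^{(k+1)})\le lR\,\omega(\sigma^{(k+1)}).\qquad\square$$

**Remark 1.** If only the data are perturbed and $\sigma_*=\delta/R>0$, the final bound $lR\omega(\sigma_*)$ is of optimal order. Indeed, choose $\mathbf w$ for which the denominator in (2.1) at $\sigma_*$ equals $R$ and $\|T\mathbf w\|\ge R\omega(\sigma_*)/2$. By (2.3), the exact data of $\hat{\mathbf q}$ and $\hat{\mathbf q}+T\mathbf w$ differ by at most $2\delta$ in $\mathbf H_1$. Every method therefore has worst-case error at least $R\omega(\sigma_*)/4$ for one of them.

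## 3 Convergence for Optical Tomography

Fix an integer $s$ and set

$$m:=\lfloor n/2\rfloor+3,\qquad s\ge22(m+2),\qquad p:=\frac s{m+2}-1\ge21,\qquad\theta:=\frac p{p+21}\ge\frac12.$$

Thus $H^m\subset C^2$ and $H^s\subset C^{s-m+2}$. For $i=m,s$ let $\mathbf H^i=H_0^i(\Omega_0)\times H^i_0(\Omega_0)$, with functions extended by zero and with the norm

$$\|\mathbf h\|_i^2:=\lambda_0^4\|h_D\|_{H^i}^2+\|h_\mu\|_{H^i}^2,\qquad\mathbf h=(h_D,h_\mu).$$

We take $\mathbf H=\mathbf H^m$ and identify $\mathbf q$ with $\mathbf q-(1,\mu_0)$. If $\iota:\mathbf H^s\to\mathbf H$ is the embedding, the preconditioner is $T:=(\iota\iota^*)^{1/2}$. It maps $\mathbf H$ isometrically onto $\mathbf H^s$, and $\|T\|\le1$.

Put $\hat a=1/\hat D$. The metric $\hat a|dz|^2$ is *simple* if, for every $y\in\bar\Omega$, its exponential map at $y$ is a diffeomorphism from its domain onto $\bar\Omega$. Simplicity holds for $\hat D\equiv1$ and persists under small perturbations in $H^s_0(\Omega_0)$. For the standard properties of simple metrics see [PSU23].

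**Theorem 2.** *Assume that*

1. *$\hat{\mathbf q}-(1,\mu_0)\in\mathbf H^s$, $\hat D>0$, $\hat\mu\ge0$, and the metric $\hat a|dz|^2$ is simple.*
2. *The data satisfy (1.4) with $\delta_1+\sqrt{\delta_2}\le1/4$, and $g_0\ge\sqrt{\delta_2}$ on $\Gamma$. The operator $F_\delta$ is given by (1.5).*
3. *The iteration starts at $\mathbf q^{(0)}=\bar{\mathbf q}$ and satisfies conditions 3–5 of Theorem 1 with*
$$\sigma_*=\max\{\delta/R,\underline\sigma\},\qquad\delta:=5\lambda_0|\Gamma|^{1/2}(\delta_1+\sqrt{\delta_2}),\qquad\underline\sigma:=2^{-J(p+21)/6}.$$

*Then there are constants $c_*,C_*>0$, independent of $\lambda_0$, $R$, $\bar{\mathbf q}$ and the data, with the following property. If*

$$\|\hat{\mathbf q}-\bar{\mathbf q}\|_s\le R\le c_*\lambda_0,\tag{3.1}$$

*then the iterates (1.1) are well defined and*

$$\|\mathbf q^{(k)}-\hat{\mathbf q}\|_m\le C_*R\max\{\sigma^{(k)},\sigma_*\}^\theta,\qquad k\le\mathcal K.\tag{3.2}$$

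*In particular, $\mathbf q^{(k)}\to\hat{\mathbf q}$ for exact data. For noisy data and fixed $\lambda_0$ and $R$,*

$$\|\mathbf q^{(\mathcal K)}-\hat{\mathbf q}\|_m=O\big(\delta_1^\theta+|\log\delta_2|^{-p/6}\big)\quad\text{as }\delta_1,\delta_2\to0,\tag{3.3}$$

*where the second term is absent if $\delta_2=0$.*

Condition (3.1) permits an initial error of order $\lambda_0$ in the absorption and of order $1/\lambda_0$ in the diffusion.

The proof needs three lemmas. Below, $c$ and $C$ denote positive constants that may depend on $\Omega,\Omega_0,r_0,\beta,s,\hat D$ and an upper bound for $\hat\mu$. They never depend on $\lambda$, $\lambda_0$ or the data.

The substitution $w=\sqrt D\,u$ turns the diffusion operator into a Schrödinger operator and changes nothing near $\partial\Omega$. Hence, on $\Gamma$,

$$G_{\mathbf q}(\cdot,\cdot;\lambda)=G[V_\lambda(\mathbf q)],\qquad V_\lambda(\mathbf q):=\frac{\lambda^2+\mu}D+\frac{\Delta\sqrt D}{\sqrt D},\tag{3.4}$$

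where $G[V]$ is the Robin Green function of $-\Delta+V$.

Let $b$ be either $0$ or $\hat b:=\Delta\sqrt{\hat D}/\sqrt{\hat D}$. In both cases

$$\int_\Omega(|\nabla w|^2+bw^2)+\beta\int_{\partial\Omega}w^2\ge c\|w\|_{L^2}^2,\tag{3.5}$$

since for $b=\hat b$ the first integral equals $\int\hat D|\nabla(w/\sqrt{\hat D})|^2$. For continuous $V\ge b$, the kernel $G[V]$ is therefore symmetric, and is positive and continuous off the diagonal of $\bar\Omega\times\bar\Omega$.

We use the Feynman-Kac formula for the Robin problem, see [P90], in the form

$$G[V](x,y)=\int e^{-S_V}\,d\mathbb W_{xy},\qquad S_V:=\int_0^\zeta V(Z_t)\,dt.\tag{3.6}$$

Here $\mathbb W_{xy}$ is a positive measure, independent of $V$, on paths $Z$ in $\bar\Omega$ from $y$ to $x$ with finite duration $\zeta$. It is the integral over $\zeta$ of the unnormalized bridge measures of the Robin heat kernel.

Let $\mathbb E_V$ denote expectation for the probability measure $e^{-S_V}d\mathbb W_{xy}/G[V](x,y)$. By Hölder's inequality, $\log G[V](x,y)$ is convex in $V$. By Jensen's inequality,

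$$\log G[V+W]\ge\log G[V]-\mathbb E_VS_W.\tag{3.7}$$

**Lemma 1.** *Let $B,\lambda\ge1$, let $V$ be continuous with $b\le V\le B\lambda^2$, and let $x,y\in\bar\Omega$ with $|x-y|\ge r_0$. The following hold with constants that also depend on $B$.*

*(i) If $\psi$ is Lipschitz and $b+\lambda^2|\nabla\psi|^2\le V$ a.e., then*
$$\log G[V](x,y)\le-\lambda(\psi(x)-\psi(y))+C\lambda^{1/3}.$$

*(ii) Suppose $V\le\lambda^2a+B$, where $1/B\le a\le B$ and $a$ has Lipschitz constant at most $B$. Let $\gamma$ be a regular $C^1$ curve in $\bar\Omega$ from $y$ to $x$, of Euclidean length at most $B$. Then*
$$\log G[V](x,y)\ge-\lambda L_a(\gamma)-C\lambda^{1/3},\qquad L_a(\gamma):=\int_\gamma\sqrt a\,|dz|.$$

*(iii) If $V\ge b+\lambda^2/B$, then $\mathbb E_V\zeta^2\le C\lambda^{-2}$. Moreover, $\log G[\cdot](x,y)$ is smooth near $V$ in $C(\bar\Omega)$, with first derivative $-\mathbb E_VS_W$ and second derivative $\operatorname{Cov}_V(S_W,S_{W'})$.*

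**Proof.** Away from its pole, $G[V]$ is a positive solution in each variable. After dilation by $\lambda$, the coefficients of the equation and of the boundary condition are uniformly bounded. Harnack's inequality [GT01, Theorem 8.20] thus holds uniformly on balls of radius $c/\lambda$. At the boundary, one divides by a smooth positive function satisfying the Robin condition, flattens and reflects. Chaining these balls along segments gives

$$|\log G[V](x',y')-\log G[V](x,y)|\le C(1+\lambda\varrho)\tag{3.8}$$

whenever $x',y'\in\bar\Omega$ and $|x'-x|,|y'-y|\le\varrho\le r_0/4$.

(i) We use Agmon's weighted energy identity [AG82]. Let $\varrho=r_0/(4\lambda)$, and let $\chi_x,\chi_y$ be the indicators of the $\varrho$-neighborhoods of $x,y$ in $\Omega$. Solve $(-\Delta+V)w=\chi_y$ with the Robin condition and put $v=e^{\lambda\psi}w$. Then

$$\nabla w\cdot\nabla(e^{2\lambda\psi}w)=|\nabla v|^2-\lambda^2|\nabla\psi|^2v^2.$$

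Testing the equation with $e^{2\lambda\psi}w$ and using (3.5), we obtain $\|v\|_{L^2}\le C\|e^{\lambda\psi}\chi_y\|_{L^2}$. Since $|\nabla\psi|\le C$, this and (3.8) give

$$c\varrho^{2n}G[V](x,y)\le\int\chi_xw\le Ce^{-\lambda(\psi(x)-\psi(y))},$$

which proves (i).

(ii) Fix a ball in $\Omega$ with center $z_0$ and radius $r_1$. Let $\varrho=c\lambda^{-2/3}$ with $c$ small, and put

$$\tilde\gamma=(1-\varrho/r_1)\gamma+(\varrho/r_1)z_0.$$

By convexity, the open $\varrho$-neighborhood of $\tilde\gamma$ lies in $\Omega$. Its endpoints $\tilde y,\tilde x$ are within $C\varrho$ of $y,x$, and $L_a(\tilde\gamma)\le L_a(\gamma)+C\varrho$. Traverse $\tilde\gamma$ with speed $2\lambda\sqrt a$. This takes a time $t_1\le C/\lambda$, and

$$\int_0^{t_1}\big(\tfrac14|\dot{\tilde\gamma}|^2+\lambda^2a(\tilde\gamma)\big)dt=\lambda L_a(\tilde\gamma).$$

Keep $\tilde\gamma$ at $\tilde x$ until $t_2=t_1+\lambda^{-2}$.

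Let $Z$ be Brownian motion with generator $\Delta$, started at $\tilde y$. It stays within $\varrho$ of $\tilde y$ until $t_2$ with probability at least $e^{-Ct_2/\varrho^2}$. This event is symmetric, so the Cameron-Martin formula and Jensen's inequality yield

$$\mathbb P\Big(\sup_{t\le t_2}|Z_t-\tilde\gamma(t)|<\varrho\Big)\ge\exp\Big(-\tfrac14\int_0^{t_1}|\dot{\tilde\gamma}|^2dt-C\lambda^{1/3}\Big).$$

Such paths do not touch $\partial\Omega$. For $t_1\le t\le t_2$ they satisfy

$$\int_0^tV(Z)\le\lambda^2\int_0^{t_1}a(\tilde\gamma)+C(1+\lambda\varrho).$$

Integrating the Feynman-Kac formula over these $t$ gives

$$\int_{|z-\tilde x|<\varrho}G[V](z,\tilde y)\,dz\ge\lambda^{-2}\exp\big(-\lambda L_a(\gamma)-C\lambda^{1/3}\big).$$

Now (3.8) proves (ii).

(iii) Apply (i) with $\psi=0$ to $V-\lambda^2/B$, and apply (ii) to $V$ with a constant $a$ and a segment. Then

$$\mathbb E_Ve^{\lambda^2\zeta/B}=\frac{G[V-\lambda^2/B](x,y)}{G[V](x,y)}\le e^{C\lambda}.$$

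For $t\ge BC$, the probability that $\lambda\zeta>t$ is therefore at most $e^{\lambda(C-t/B)}\le e^{C-t/B}$. This proves the moment bound. The exponential moment also justifies differentiating (3.6) under the integral. $\square$

Let $\gamma_{yz}:[0,1]\to\bar\Omega$ be the geodesic of $\hat a|dz|^2$ from $y$ to $z$, and let $\phi(y,z)$ be its length. By simplicity, $\gamma_{yz}(t)$ is of class $C^{s-m}$ in all variables, and so is $\phi$ off the diagonal. The vector $\nabla_z\phi$ is tangent to $\gamma_{yz}$ at $z$, and $|\nabla_z\phi|^2=\hat a$. Lemma 1, with $\psi=\phi(y,\cdot)$ and $\gamma=\gamma_{yx}$, gives

$$|\log G_{\hat{\mathbf q}}(x,y;\lambda)+\lambda\phi(y,x)|\le C\lambda^{1/3}\quad\text{on }\Gamma.\tag{3.9}$$

For $f$ supported in $\bar\Omega_0$, $x,y\in\partial\Omega$ and $z\in\bar\Omega$, define

$$u_f(y,z):=\frac12\int_{\gamma_{yz}}\frac f{\sqrt{\hat a}}\,|dz|,\qquad Xf(x,y):=u_f(y,x).$$

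If $|y-z|\le r_0$, the geodesic is a segment that misses $\bar\Omega_0$, so $u_f(y,z)=0$. Consequently $Xf$ vanishes outside $\Gamma$, and

$$2\nabla_z\phi\cdot\nabla_zu_f=f,\qquad\|u_f\|_{C^i}\le C\|f\|_{C^i}\quad(i\le s-m).\tag{3.10}$$

The next lemma differentiates (3.9) with respect to the coefficients. Convexity makes this possible without an asymptotic expansion of the Green function.

**Lemma 2.** *Let $\lambda\ge1$ and $X_\lambda f:=\lambda\,\mathbb E_{V_\lambda(\hat{\mathbf q})}S_f$. For $f$ supported in $\bar\Omega_0$, one has on $\Gamma$*

$$|X_\lambda f|\le C\|f\|_{C^0},\qquad|X_\lambda f-Xf|\le C\lambda^{-1/3}\|f\|_{C^1}.$$

**Proof.** Write $\hat V=V_\lambda(\hat{\mathbf q})=\lambda^2\hat a+\hat\mu\hat a+\hat b$. The first bound follows from Lemma 1(iii). For the second, let $\|f\|_{C^1}\le1$, $|\epsilon|\le1$ and $\psi=(\phi+\epsilon u_f)(y,\cdot)$. By (3.10),

$$|\nabla\psi|^2\le\hat a+W,\qquad W:=\epsilon f+C\epsilon^2.$$

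Thus Lemma 1(i) applies to $\hat V+\lambda^2W$. Together with (3.7) and (3.9), it gives

$$-\lambda\phi-C\lambda^{1/3}-\lambda^2\mathbb E_{\hat V}S_W\le\log G[\hat V+\lambda^2W]\le-\lambda\phi-\lambda\epsilon Xf+C\lambda^{1/3}.$$

Since $\lambda\mathbb E_{\hat V}\zeta\le C$, it follows that

$$\epsilon(Xf-X_\lambda f)\le C(\epsilon^2+\lambda^{-2/3}).$$

Take $\epsilon=\pm\lambda^{-1/3}$. $\square$

**Lemma 3.** *For $f\in H^s_0(\Omega_0)$ and $\nu>0$,*

$$\|f\|_{H^m}\le C\big(\nu\|Xf\|_{L^2(\Gamma)}+\nu^{-p}\|f\|_{H^s}\big).$$

**Proof.** We first show

$$\|f\|_{L^2}\le C\|Xf\|_{H^2(\partial\Omega\times\partial\Omega)}.\tag{3.11}$$

This is a weak form of the classical estimates of [MU77], [MR78], [BG78]. We include the argument, which follows their use of Stokes' theorem, because our metric has finite smoothness.

On $\partial\Omega\times\bar\Omega$, off the diagonal, put $\psi=\phi+\epsilon u_f$, $P=\nabla_z\psi$ and

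$$\varpi=\mathrm d(P\cdot\mathrm dz)=\sum_i\mathrm d_yP_i\wedge\mathrm dz_i.$$

The form $\varpi^{n-1}$ is closed and has top degree in $y$. Hence

$$\mathrm d(\psi\varpi^{n-1})=(P\cdot\mathrm dz)\wedge\varpi^{n-1}=\pm(n-1)!\;\Theta\wedge\mathrm dz_1\wedge\dots\wedge\mathrm dz_n,$$

where $\Theta=\sum_i(-1)^{i-1}P_i\bigwedge_{j\ne i}\mathrm d_yP_j$.

For $z\in\Omega$, the integral $Q_z(\epsilon)=\int_{\partial\Omega}\Theta$ is a polynomial in $\epsilon$. Let $Q_{z,2}$ be its coefficient of $\epsilon^2$. The coefficient of $\epsilon^2$ in $\psi\varpi^{n-1}$ vanishes near the diagonal. Its restriction to $\partial\Omega\times\partial\Omega$ is quadratic in $Xf$ and the derivatives of $Xf$ up to order two. Stokes' theorem therefore gives

$$\Big|\int_\Omega Q_{z,2}\,dz\Big|\le C\|Xf\|_{H^2}^2.$$

On the other hand, $\Theta$ is $|P|^n$ times the pullback of the area form of $\mathbb S^{n-1}$ under $y\mapsto P/|P|$. By simplicity this map is a diffeomorphism for $\epsilon=0$, and hence for small $\epsilon$ when $z$ is fixed. Orient $\partial\Omega$ so that it preserves orientation. By (3.10),

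$$|P|\ge P\cdot\nabla_z\phi/\sqrt{\hat a}=\sqrt{\hat a}\,\big(1+\epsilon f/(2\hat a)\big).$$

So $Q_z(\epsilon)\ge|\mathbb S^{n-1}|\hat a^{n/2}(1+\epsilon f/(2\hat a))^n$ for small $\epsilon$ of either sign, with equality at zero. Comparing second derivatives at zero gives $Q_{z,2}\ge cf(z)^2$, and (3.11) follows.

Now interpolate $\|Xf\|_{H^2}$ between $L^2$ and $H^{s-m}$, using $\|Xf\|_{H^{s-m}}\le C\|f\|_{H^s}$ from (3.10). This yields

$$\|f\|_{H^m}\le C\|f\|_{L^2}^{1-m/s}\|f\|_{H^s}^{m/s}\le C\|Xf\|_{L^2(\Gamma)}^{1-(m+2)/s}\|f\|_{H^s}^{(m+2)/s}.$$

Since $(m+2)/s=1/(p+1)$, Young's inequality completes the proof. $\square$

**Proof of Theorem 2.** We verify the conditions of Theorem 1. For an index $j$, write $\kappa=2^j$ and $\lambda=\lambda_j=\kappa\lambda_0\ge\kappa$.

*1. The noise.* Let $G_j=G_{\hat{\mathbf q}}(\cdot,\cdot;\lambda_j)$. For $j\le J$, (1.4) gives $G_j\ge\frac35\sqrt{\delta_2}$. Hence $|g_j/G_j-1|\le2(\delta_1+\sqrt{\delta_2})\le\frac12$, and

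$$|\log(g_j/G_j)|\le4(\delta_1+\sqrt{\delta_2})\le1.\tag{3.12}$$

Summing over $j$ gives $\|F_\delta(\hat{\mathbf q})\|\le\delta$.

If $\delta_2=0$, then $J=\infty$. If $J<\infty$, then $g_{J+1}<\sqrt{\delta_2}$ somewhere, whereas $G_{J+1}\ge e^{-C\lambda_{J+1}}$ by (3.9). Thus, for small $\delta_2$,

$$2^J\lambda_0\ge c|\log\delta_2|.\tag{3.13}$$

*2. The Lipschitz constant.* Let $\|\mathbf q-\hat{\mathbf q}\|_m\le\eta:=c_1\lambda_0^2$ with $c_1$ small. Then $\|D-\hat D\|_{C^2}\le Cc_1$ and $|V_\lambda(\mathbf q)-V_\lambda(\hat{\mathbf q})|\le Cc_1\lambda^2$. Hence the Green function is defined at $\mathbf q$, and Lemma 1(iii) applies with a fixed $B$. Differentiating (3.4) gives

$$|V_\lambda'(\mathbf q)\mathbf h|\le C\kappa^2\|\mathbf h\|_m,\qquad|V''_\lambda(\mathbf q)(\mathbf h,\tilde{\mathbf h})|\le C\kappa^2\lambda_0^{-2}\|\mathbf h\|_m\|\tilde{\mathbf h}\|_m.$$

The weight in (1.5) equals $\lambda\kappa^{-4}$. So, uniformly on $\Gamma$, the first derivative of $F_\delta(\mathbf q)_j$ is bounded by $C\kappa^{-2}$, and the second by

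$$C\lambda\kappa^{-4}\big(\lambda^{-2}\kappa^4+\lambda^{-1}\kappa^2\lambda_0^{-2}\big)\le C\lambda_0^{-1}\kappa^{-1}.$$

Both bounds are square summable in $j$. Condition 1 of Theorem 1 therefore holds with

$$N=C,\qquad M=C/\lambda_0.\tag{3.14}$$

*3. Stability of the linearization.* Let $\mathbf h\in\mathbf H^s$ and $\varepsilon=\|F'_\delta(\hat{\mathbf q})\mathbf h\|$. By (3.4),

$$V_\lambda'(\hat{\mathbf q})\mathbf h=\kappa^2f_1+f_2+f_3,\qquad f_1=-\lambda_0^2h_D/\hat D^2,\quad f_2=h_\mu/\hat D,$$

where $f_3$ is supported in $\bar\Omega_0$ and $\|f_3\|_{C^0}\le C\|h_D\|_{C^2}$. For $i=m,s$, the quantity $\|f_1\|_{H^i}+\|f_2\|_{H^i}$ is equivalent to $\|\mathbf h\|_i$. Put $N_1=\|f_1\|_{H^m}$ and $N_2=\|f_2\|_{H^m}$.

For $j\le J$ we have $\|X_\lambda(\kappa^2f_1+f_2+f_3)\|_{L^2(\Gamma)}\le\kappa^4\varepsilon$. Lemma 2 then gives

$$\|Xf_1\|_{L^2(\Gamma)}\le\kappa^2\varepsilon+C\kappa^{-1/3}N_1+C\kappa^{-2}N_2,\tag{3.15}$$

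$$\|Xf_2\|_{L^2(\Gamma)}\le\kappa^4\varepsilon+C\kappa^{-1/3}N_2+C\kappa^2N_1.\tag{3.16}$$

We separate the two coefficients by using two Laplace parameters. Let $2j\le J$. Apply (3.15) at the index $2j$, that is, with $\kappa^2$ in place of $\kappa$, and use Lemma 3 with $\nu=c\kappa^{2/3}$. Apply (3.16) at the index $j$, and use Lemma 3 with $\nu=c\kappa^{1/3}$. For small $c$ the middle terms are absorbed, leaving

$$N_1\le C\big(\kappa^{14/3}\varepsilon+\kappa^{-10/3}N_2+\kappa^{-2p/3}\|\mathbf h\|_s\big),$$

$$N_2\le C\big(\kappa^{13/3}\varepsilon+\kappa^{7/3}N_1+\kappa^{-p/3}\|\mathbf h\|_s\big).$$

Insert the first inequality in the second. Since $p\ge7$,

$$N_2\le C\big(\kappa^7\varepsilon+\kappa^{-1}N_2+\kappa^{-p/3}\|\mathbf h\|_s\big).$$

For $\kappa$ above a fixed constant, it follows that

$$\|\mathbf h\|_m\le C\big(\kappa^7\|F'_\delta(\hat{\mathbf q})\mathbf h\|+\kappa^{-p/3}\|\mathbf h\|_s\big),\qquad\kappa=2^j,\quad 2j\le J.\tag{3.17}$$

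For smaller $\kappa$, (3.17) follows from $\|\mathbf h\|_m\le\|\mathbf h\|_s$.

*4. Conclusion.* Given a positive $\sigma\in[\underline\sigma,1]$, choose the largest $\kappa=2^j\le\sigma^{-3/(p+21)}$. Then $2j\le J$, and (3.17) gives $\omega(\sigma)\le C\sigma^\theta$. As $\omega\le1$ and $\theta\ge\frac12$, we obtain

$$\omega(\sigma)\le C\sigma^\theta,\qquad\omega(\sigma)^2\le C\sigma\qquad\text{for all positive }\sigma\ge\underline\sigma.\tag{3.18}$$

By (3.14), the number $l$ does not depend on $\lambda_0$, and condition 6 of Theorem 1 follows from (3.1) if $c_*$ is small. Condition 2 holds because $T$ is an isometry onto $\mathbf H^s$. Now (2.4) and (3.18) give (3.2). Finally, $\underline\sigma^\theta=2^{-Jp/6}$, so (3.13) gives (3.3). $\square$

**Corollary 1.** *Assume condition 1 of Theorem 2 and $\hat\mu>0$ on $\bar\Omega$. Fix $\lambda_0$, and let $F$ be the operator (1.5) for exact data. For every $c_{tc}\in(0,1)$ there is a ball in $\mathbf H^s$ about $\hat{\mathbf q}$ on which (1.3) holds and*

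$$\|\tilde{\mathbf q}-\mathbf q\|_m\le C\|F(\tilde{\mathbf q})-F(\mathbf q)\|^\theta.$$

**Proof.** Every $\mathbf q$ in a small ball satisfies condition 1 of Theorem 2. The constants above depend on the medium only through bounds for $\|D-1\|_{H^s}$, $1/D$, $\mu$ and the $C^{s-m}$ norm of $\gamma_{yz}(t)$. These bounds are locally uniform, the last by the inverse function theorem. Thus (3.18) holds uniformly at such $\mathbf q$, with $\underline\sigma=0$. Optimizing in $\sigma$ gives

$$\|\mathbf h\|_m\le C\|F'(\mathbf q)\mathbf h\|^\theta\|\mathbf h\|_s^{1-\theta},\qquad\|\mathbf h\|_m^2\le C\|\mathbf h\|_s\|F'(\mathbf q)\mathbf h\|.$$

For $\mathbf h=\tilde{\mathbf q}-\mathbf q$, the left side of (1.3) is at most $\frac M2\|\mathbf h\|_m^2\le C\|\mathbf h\|_s\|F'(\mathbf q)\mathbf h\|$. On a small ball this implies $\|F'(\mathbf q)\mathbf h\|\le2\|F(\tilde{\mathbf q})-F(\mathbf q)\|$, and both claims follow. $\square$

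**Remark 2.** The Hölder exponent $\theta$ tends to $1$ as $s\to\infty$. The required order is large, $s\ge132$ for $n=2,3$, and no attempt has been made to minimize it.

## 4 Discussion of the Numerical Schemes

**Example 1.** For $\Phi_\tau(A)=(A^*A+\tau I)^{-1}A^*$, $\alpha^{(k)}=1$ and $k'=k$, the iterate $\mathbf q^{(k+1)}$ minimizes

$$\|F_\delta(\mathbf q^{(k)})+F_\delta'(\mathbf q^{(k)})(\mathbf q-\mathbf q^{(k)})\|^2+\tau^{(k)}\big(\lambda_0^4\|D-\bar D\|^2_{H^s}+\|\mu-\bar\mu\|^2_{H^s}\big).$$

This is the usual regularized Gauss-Newton step for logarithmic data. The two iterated Tikhonov schemes in Section 3 of [SR08] are also covered, since (2.2) is verified there.

If $\delta_2>0$, then (3.9) shows that $J=O(\log|\log\delta_2|)$. With geometrically decreasing $\tau^{(k)}$, the number of iterations obeys the same bound.

It remains to find an initial diffusion that satisfies (3.1). Let

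$$\mathcal A:=\{a:\ a-1\in H_0^{s+1}(\Omega_0),\ \|a-1\|_{H^{s+1}}\le B,\ a\ge1/B\}.$$

For a finite index $j\le J$, consider the problem

$$\text{minimize }\int_\Omega a^{n/2}dz\quad\text{over }a\in\mathcal A\text{ with }\ \log G[\lambda_j^2a]\le\log g_j+\lambda_j^{1/2}\ \text{ on }\Gamma.\tag{4.1}$$

By (3.6), this problem is convex. Its constraints are analogous to Berryman's travel time constraints [B89], and the proof below adapts the conformal volume comparison of Croke [C91].

**Theorem 3.** *Assume conditions 1 and 2 of Theorem 2 and $\hat a\in\mathcal A$. There are constants $\Lambda$ and $C$, independent of $\lambda_0$ and the data, such that for $\lambda_j\ge\Lambda$ problem (4.1) is solvable and every solution $a$ satisfies*

$$\|1/a-\hat D\|_{H^s}\le C\lambda_j^{-1/(4s+4)}.\tag{4.2}$$

*Consequently, fix any $R>\|\hat\mu-\mu_0\|_{H^s}$, any $\lambda_0\ge\max\{1,R/c_*\}$, and then a sufficiently large $j$. For all sufficiently small noise levels, the iteration of Theorem 2 with $\bar{\mathbf q}=(1/a,\mu_0)$ satisfies (3.2) and (3.3).*

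**Proof.** Write $\lambda=\lambda_j$. By (3.9) and (3.12), $|\log g_j+\lambda\phi|\le C\lambda^{1/3}$. Lemma 1(i) with $b=0$ gives $\log G[\lambda^2\hat a]\le-\lambda\phi+C\lambda^{1/3}$. Hence $\hat a$ is feasible for large $\lambda$. The set $\mathcal A$ is compact in $C(\bar\Omega)$ and the constraints are closed, so a minimizer $a$ exists.

Put $\rho=\sqrt{a/\hat a}$. Feasibility of $a$ and Lemma 1(ii), applied along the true geodesic $\gamma_{yx}$, give

$$\int_{\gamma_{yx}}(\rho-1)\sqrt{\hat a}\,|dz|=L_a(\gamma_{yx})-\phi(y,x)\ge-C\lambda^{-1/2}$$

on $\Gamma$. For the other boundary pairs the integral vanishes. Santaló's formula [PSU23] expresses the volume integral of a function as the integral of its geodesic integrals against a finite positive measure. Therefore

$$\int_\Omega(\rho-1)\hat a^{n/2}dz\ge-C\lambda^{-1/2}.$$

Minimality gives $\int_\Omega(\rho^n-1)\hat a^{n/2}dz\le0$. Since $(\rho-1)^2\le\rho^n-1-n(\rho-1)$ for $\rho\ge0$, we conclude that $\|\rho-1\|_{L^2}^2\le C\lambda^{-1/2}$.

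Thus $1/a-\hat D$ is $O(\lambda^{-1/4})$ in $L^2$ and bounded in $H^{s+1}$. Interpolation proves (4.2). For large $j$, (4.2) implies (3.1), and (3.13) ensures $j\le J$ for small noise. $\square$

The last two examples show the limits of these results. Let $\mu_0>0$ and $\mathbf q_h=(1,\mu_0+h)$ with $|h|\le\mu_0$. Put $v_x=G_{\mathbf q_0}(\cdot,x;\lambda)$ and $P_h=-\Delta+\mu_0+\lambda^2+h$, with the Robin condition. The resolvent identity gives

$$(G_{\mathbf q_h}-G_{\mathbf q_0})(x,y;\lambda)=-(v_x,Y_hv_y)_{L^2},\qquad Y_h:=h-hP_h^{-1}h,\quad\|Y_h\|\le C.\tag{4.3}$$

By Lemma 1(i), $v_x\le Ce^{-c\lambda}$ in $\Omega_0$ for $x\in\partial\Omega$. The function $v_x(z)\cos(t\sqrt{\mu_0+\lambda^2})$ is harmonic in $(z,t)$, so Cauchy estimates apply on a small fixed ball $\mathcal B\Subset\Omega_0$. There, each derivative of $v_x$ is $O(e^{-c\lambda})$. Moreover, $v_x$ is within $C2^{-N}$ of a polynomial of degree less than $N$, uniformly in $x$, $\lambda$ and $N$.

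**Example 2.** Corollary 1 fails at $\mathbf q_0$ if the logarithm in (1.5) is replaced by the difference $G_{\mathbf q}-g_j$. Take $h=\varrho N^{-s}\chi(z)\cos Nz_1$ with $0\ne\chi\in C_0^\infty(\mathcal B)$, so that $\|h\|_{H^s}\le C\varrho$. The linear term $(v_x,hv_y)$ decays faster than any power of $N$, uniformly in $\lambda$.

At $\lambda=\lambda_0$, direct differentiation gives, in the dual of $H^1(\Omega)$,

$$\|hv_x\|=O(N^{-s-1}),\qquad\|P_h(N^{-2}hv_y)-hv_y\|=O(N^{-s-2}).$$

Hence, for fixed $\varrho$ and large $N$,

$$(hv_x,P_h^{-1}hv_y)=N^{-2}\int h^2v_xv_y\,dz+O(N^{-2s-3})$$

is bounded below by a positive multiple of $N^{-2s-2}$. The ratio of the two norms in (1.3) therefore tends to $1$, for every $\varrho>0$.

**Example 3.** No method can remove the logarithmic term from (3.3). The argument is in the spirit of Mandache [M01].

Let $\Pi$ be the projection in $L^2(\mathcal B)$ onto polynomials of degree less than $N$. The operators $\Pi Y_h\Pi$ for $\lambda_0,\dots,\lambda_{N-1}$ depend continuously on $h$ and lie in a space of dimension at most $N^{2n+1}$.

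Let $h$ range over the span of $N^{3n}>N^{2n+1}$ disjoint translates in $\mathcal B$ of a fixed bump function, scaled to width $cN^{-3}$. On this span, $\|h\|_{H^m}$ is comparable to $N^{-3(s-m)}\|h\|_{H^s}$. In particular, $|h|\le\mu_0$ on the sphere $\|h\|_{H^s}=R$ for large $N$. By the Borsuk-Ulam theorem, this sphere contains a pair $\pm h$ with the same operators $\Pi Y_{\pm h}\Pi$.

By (4.3), the data of $\mathbf q_h$ and $\mathbf q_{-h}$ differ by at most $C2^{-N}$ for $j<N$. The same holds for $j\ge N$ by the decay of $v_x$. Choose $N$ of order $|\log\delta_2|$ with $C2^{-N}\le\delta_2$. One data set is then consistent with both media, so every method has error at least $cR|\log\delta_2|^{-3(s-m)}$ in $H^m$ for one of them.

## 5 Conclusions

The preconditioned iteratively regularized methods, including damping and reuse of the Jacobian, have been shown to recover both coefficients in time-resolved optical tomography. No source or nonlinearity condition is assumed, and the unknowns are neither discretized nor extended. With the convex initialization and sufficiently large Laplace parameters, no close initial guess is needed.

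The results require a simple metric, high Sobolev regularity, coefficients known near the boundary, and measurements on the whole boundary. The constants, including the threshold for $\lambda_0$, are not explicit, and the logarithmic exponents in (3.3) and Example 3 do not match. Data at a single modulation frequency are not covered.
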